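\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\bd}{\partial_\eps}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Samples and geometric accuracy in adversarial training]{On the number of samples needed for geometric accuracy\\ in adversarial training with an arbitrary norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider non-parametric adversarial training on $n$ samples in $\R^d$, with budget $\eps$ in an arbitrary norm. If the Bayes classifier has a $C^{1,1}$ boundary and $n\gtrsim\eps^{-d}$, we prove that every minimizer lies within $\eps^{2/3}+n^{-1/(d+2)}$ of it, all up to logarithms. For $\ell^\infty$ and $\ell^1$ adversaries the first term persists however many samples are drawn. In dimension $d\geq4$ the limiting accuracy is therefore reached at the smallest sample size for which the method is consistent at all. In the plane both terms are sharp. Corners behave differently: for every polytopal norm, the $O(\eps)$ accuracy proved by Morris, Murray and Stinson requires about $\eps^{-2d}$ samples, the square of the number they hoped for.
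\end{abstract}

\maketitle

\section{Introduction}

Given samples $(x_j,y_j)\in\R^d\times\{\pm1\}$, adversarial training in the sense of Madry et al.\ \cite{madry} chooses the region $A$ labeled $+1$ by solving
\begin{equation}\label{eqn:AT}
\min_{A\subset\R^d}\ \frac1n\sum_{j=1}^n\ \sup_{\tilde x\in B(x_j,\eps)}\mathbf 1\{A\text{ misclassifies }(\tilde x,y_j)\}.
\end{equation}
The ball belongs to a norm $\sigma$, most often $\ell^\infty$. Robust training can lose accuracy on finite data even when it loses none on the underlying distribution \cite{raghunathan}. This raises the following question:
$$\text{How many samples does a robust classifier need to be as accurate as with infinite data?}$$
We measure accuracy geometrically, by the Hausdorff distance to the Bayes classifier $A_0$.

Building on \cite{BGM,GTM,MM}, Morris, Murray and Stinson \cite{MMS} proved that with infinite data this distance is $O(\sqrt\eps)$ when $\partial A_0$ is Lipschitz. It is $O(\eps)$ when $\partial A_0$ is $\sigma$-regular, which means roughly that balls of $\sigma$ roll freely on both sides of it. They obtained the same rates from about $\eps^{-3d/2}$ and $\eps^{-2d}$ samples, respectively. They hoped that $\eps^{-d}$ samples would do, and attributed the difference to their method \cite[Remark 2.8]{MMS}. For an $\ell^\infty$-adversary a cube is $\sigma$-regular but a Euclidean ball is not, so typical smooth data only receive the $\sqrt\eps$ bound.

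We show that, for every norm and up to logarithms, $n\gtrsim\eps^{-d}$ samples give
\begin{equation}\label{eqn:intro}
\text{geometric error}\ \lesssim\ \begin{cases}
\sqrt\eps&\text{if $\partial A_0$ is Lipschitz},\\
\eps^{2/3}+n^{-1/(d+2)}&\text{if $\partial A_0$ is $C^{1,1}$},\\
\eps+n^{-1/(2d)}&\text{if $\partial A_0$ is $\sigma$-regular}.
\end{cases}
\end{equation}
With fewer samples the error does not tend to zero. For polytopal norms we prove that the terms $\eps^{2/3}$ and $n^{-1/(2d)}$ are attained, and so is $n^{-1/(d+2)}$ when $d=2$. Thus the exponent $2d$ in \cite{MMS} is a property of adversarial training itself. A finite sample rounds off the corners of the classifier at the scale $n^{-1/(2d)}$. Our main result, the second line of \eqref{eqn:intro}, says that smooth boundaries escape this effect. These bounds determine the exponent of the sample complexity over all norms in each of the three classes, with one exception: for $C^{1,1}$ boundaries in $d=3$ we only place it between $3$ and $10/3$.

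We comment on related work. The reduction of \eqref{eqn:AT} to a bipartite graph is known \cite{BCM,YRWC}, also for the cross-entropy loss \cite{BCSM}. Recent statistical results include minimax rates for the adversarial risk \cite{ZPY} and central limit theorems \cite{KK}. For a polytopal norm, \eqref{eqn:AT} locally resembles isotonic regression. The staircases in our lower bound go back to Dudley \cite{dudley}, and are related to the slow rates of isotonic regression in \cite{HWCS}. The decision boundary is also a minimal surface in a random environment. Dembin, Elboim, Hadas and Peled \cite{DEHP}, see also \cite{DEP}, localize such surfaces through an invariance of the environment in law, and we borrow this point of view. Their models have a quadratic elastic energy and are invariant under all vertical shears. Here only translations and a point reflection are available, and the surface need have no stiffness.

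\smallskip
\noindent\textbf{Outline of the strategy.} The first and third lines of \eqref{eqn:intro} come from combining the ball competitor of \cite{MMS} with the Brunn--Minkowski inequality. The second line asks for more precision than the distance between the sample and its distribution seems to allow, so we compare the sample with \emph{another sample}, drawn from a model with a flat Bayes boundary. Two facts locate the minimizer of the flat model. Adding one data point moves all the level sets of an associated regression function in one direction, by a bounded total amount. And slightly biasing all labels has the same law as translating the picture. Together they give a concentration inequality at a scale far below $\sqrt\eps$ (Lemma \ref{lem:conc}, Proposition \ref{prop:flat}). The flat minimizer then serves as a random barrier for the true one. The two samples cannot share all of their points, because the true density varies. We control the surplus points by the positive correlation between a label and the classifier near it.

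\smallskip
\noindent\textbf{Organization.} Section \ref{sec:main} states the results and Section \ref{sec:heur} explains the exponents. Section \ref{sec:prelim} collects preliminaries. Sections \ref{sec:barrier}--\ref{sec:curved} prove the upper bounds and Section \ref{sec:lower} the lower bounds.

\smallskip
\noindent\textbf{Notation.} Open balls $B(x,r)$, distances $d(x,E)$ and dilations $E^r=\{d(\cdot,E)<r\}$ refer to $\sigma$. We write $|E|$ for volume, $\#E$ for cardinality, $x=(x',x_d)$, and $3Q$ for the cube concentric with $Q$ and three times as large. Constants $c,C>0$ never depend on $n$ or $\eps$. An event holds \emph{with high probability} if it fails with probability $O(n^{-a})$, where $a$ can be made as large as needed by adjusting the constants.

\section{Main results}\label{sec:main}

Let $d\geq2$ and let $\Omega\subset\R^d$ be bounded, open and connected, with Lipschitz boundary. The $n$ samples are independent, and $\rho_\pm$ are the unnormalized densities of the two classes on $\Omega$.

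\begin{definition}[Non-degenerate data]
Let $A_0=\{\rho_+>\rho_-\}$ and $\Sigma=\Omega\cap\partial A_0$. The data are non-degenerate if $\rho_\pm$ are Lipschitz and bounded away from zero, $A_0$ is a Lipschitz subgraph near each point of $\Sigma$, and $|\rho_+-\rho_-|\geq c\,d(\cdot,\Sigma)$ in $\Omega$.
\end{definition}

We take $\sigma$-regularity from \cite[Definition 2.2]{MMS} and use only the following consequence \cite[Proposition 5.6]{MMS}. Locally uniformly there is $r_0>0$ such that every $x$ close to $\Sigma$ admits $x_*$ with
\begin{equation}\label{eqn:roll}
\sigma(x-x_*)=r_0,\qquad d(x_*,\Sigma)=d(x,\Sigma)+r_0 .
\end{equation}
For $K\subset\subset\Omega$ the \emph{geometric error} of a classifier $A$ is
$$\err_K(A):=\sup\{d(x,\Sigma):x\in K\cap(A\triangle A_0)\}.$$
When small, it is equivalent to the larger of the local Hausdorff distances between $A,A_0$ and between their complements, up to enlarging $K$; see \cite[Lemma 5.3]{MMS}. Finally, put
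$$\eta_n:=(\log n)^{3/4}n^{-1/2}\ \text{ if }d=2,\qquad \eta_n:=(\log n/n)^{1/d}\ \text{ if }d\geq3 .$$

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Let $\sigma$ be any norm, let the data be non-degenerate, and fix $K\subset\subset\Omega$ and $\alpha>0$. There are $c,C>0$ such that if $\eps\leq1/2$ and $\eta_n\leq c\eps$, then with probability at least $1-Cn^{-\alpha}$ every minimizer $A$ of \eqref{eqn:AT} satisfies the following.
\begin{enumerate}
\item\label{it:low} \emph{(Low regularity).} $\err_K(A)\leq C\sqrt\eps$.
\item\label{it:smooth} \emph{(Smooth boundary).} If $\Sigma$ is locally $C^{1,\beta}$ with $0<\beta\leq1$, then
$$\err_K(A)\leq C\Big(\eps\log\frac1\eps\Big)^{\frac{1+\beta}{2+\beta}}+C\log n\,\Big(\frac{\log n}{n}\Big)^{\frac1{d+2}}.$$
\item\label{it:reg} \emph{($\sigma$-regular boundary).} If $A_0$ is locally $\sigma$-regular, then $\err_K(A)\leq C\big(\eps+\sqrt{\eta_n\log n}\big)$.
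\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

In parts \eqref{it:facet}--\eqref{it:plane} below, $\Omega$ is the Euclidean unit ball, $0\in\Sigma$, and $K$ is a neighborhood of $0$. The densities are $\rho_\pm=(2|\Omega|)^{-1}\mp c\,{\rm sdist}(\cdot,A_0)$, where ${\rm sdist}$ is the signed distance.

\begin{theorem}\label{thm:lower}
In each case there is $c>0$ such that the bound holds for every minimizer $A$ of \eqref{eqn:AT}, with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item\label{it:few} \emph{(Too few samples).} For any norm, any non-degenerate data and any $K$ with interior points, $n\eps^d\leq c\log n$ implies $\err_K(A)\geq c$.
\end{enumerate}
Now suppose that the unit ball of $\sigma$ is a polytope, and let $h_n:=n^{-1/(2d)}(\log n)^{-3}$.
\begin{enumerate}\setcounter{enumi}{1}
\item\label{it:facet} \emph{(Facets).} If $A_0\subset\subset\Omega$ is a Euclidean ball, $\eps\leq c$ and $\eta_n\leq c\eps^{4/3}$, then $\err_K(A)\geq c\eps^{2/3}$.
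\item\label{it:corner} \emph{(Corners).} If $d\geq3$, $A_0\subset\subset\Omega$ is a $\sigma$-ball with a vertex at $0$, and $n^{-1/d}(\log n)^2\leq\eps\leq ch_n$, then $\err_K(A)\geq ch_n$.
\item\label{it:plane} \emph{(Planar fluctuations).} If $d=2$, the same holds for a half-plane $A_0$ whose boundary is parallel to no side of the unit ball.
\end{enumerate}
\end{theorem}

\begin{remark}[Number of samples]
Half-planes and $\sigma$-balls are $\sigma$-regular. Hence, ignoring logarithms, the following accuracies are guaranteed for all norms exactly when $n\gtrsim\eps^{-q}$.
\begin{center}\upshape
\begin{tabular}{l|c|c|l}
boundary&accuracy&bound on $q$ in \cite{MMS}&value of $q$\\ \hline
Lipschitz&$\eps^{1/2}$&$3d/2$&$d$\\
$C^{1,1}$&$\eps^{2/3}$&none&$d$ if $d\geq4$;\quad $8/3$ if $d=2$;\quad in $[3,10/3]$ if $d=3$\\
$\sigma$-regular&$\eps$&any number above $2d$&$2d$
\end{tabular}
\end{center}
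For $d\geq4$ and smooth data, the error falls from order one to nearly $\eps^{2/3}$ as $n\eps^d/\log n$ passes from a small constant to a large one. The table also holds for each fixed polytopal norm. We make no claim of optimality for a particular strictly convex norm.
\end{remark}

\begin{remark}[The loss at corners is caused by the training]
A histogram rule with cells of side $(\log n/n)^{1/(d+2)}$ has error of that order for all non-degenerate data. For $d\geq3$ this is much smaller than $h_n$.
\end{remark}

\section{Heuristic argument: the three exponents}\label{sec:heur}

Nothing in this section is used in the proofs. The adversarial risk is roughly the standard risk plus $\eps$ times an anisotropic perimeter \cite{BGM}. Displacing a piece of boundary of width $L$ by $h$ costs $h^2L^{d-1}$ in standard risk and saves at most $\eps hL^{d-2}$ in perimeter. A $C^{1,1}$ boundary is flat to within $L^2$, and $h=\eps/L=L^2$ gives $\eps^{2/3}$.

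On a sample, the boundary can weave between the data points. This saves up to $n^{-1/d}$ per unit area, and treating the saving as an error gives $h^2\approx n^{-1/d}$. For a polytope the saving is large in oblique directions and negligible along facets, so it really pays to cut off corners. Along a flat boundary, however, the expected saving is the same at every height and exerts no force. Only fluctuations remain. In a cube of side $h$ these have size $\sqrt{nh^d}$, against a signal $nh^{d+1}$, which gives $h\approx n^{-1/(d+2)}$.

\section{Preliminaries on empirical adversarial training}\label{sec:prelim}

Let $P=P_+\cup P_-$ be a finite set of labeled points, and write $D_\pm=D\cap P_\pm$ for $D\subset P$. Two points are \emph{adjacent} if they have opposite labels and distance less than $2\eps$. Call $D\subset P$ \emph{admissible} if it contains every negative point adjacent to $D_+$. Unions and intersections of admissible sets are admissible. For $|t|<1$, call $D$ \emph{$t$-optimal} if it maximizes $\sum_{D}(y-t)$ among admissible sets.

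A classifier $A$ defines the admissible set
$$D(A)=(P_-\cap A^\eps)\cup(P_+\setminus(A^c)^\eps),$$
and its risk is $(\#P_+-\sum_{D(A)}y)/n$. Conversely, for admissible $D$ the classifier $D_+^\eps$ has risk at most $(\#P_+-\sum_Dy)/n$. Hence $A$ minimizes \eqref{eqn:AT} exactly when $D(A)$ is $0$-optimal.

Exchanging the labels and complementing turns $t$-optimal sets into $(-t)$-optimal sets, so one-sided estimates suffice. If $D$ is $t$-optimal, each point of $D$ is within $2\eps$ of $D_+$, since otherwise it could be dropped. Likewise each point of $P\setminus D$ is within $2\eps$ of $P_-\setminus D$.

Let $w:P\to[-1,1]$ minimize $\sum_P(w-y)^2$ subject to $w(x)\leq w(\bar x)$ whenever $x\in P_+$ and $\bar x\in P_-$ are adjacent. The next lemma is classical in isotonic regression \cite{BBBB} and load balancing \cite{hajek}.

\begin{lemma}\label{lem:iso}
\begin{enumerate}
\item The smallest and largest $t$-optimal sets are $\{w>t\}$ and $\{w\geq t\}$.
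\item Add to $P$ a point with label $y_*$, and let $w'$ be the new solution. Then $y_*(w'-w)\geq0$ on $P$ and $\sum_P|w'-w|\leq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For admissible $D$ and $\tau>0$ the function $w+\tau\mathbf 1_D$ is feasible, so $\sum_D(y-w)\leq0$. If $D$ is $P$ or a superlevel set of $w$, small negative $\tau$ is allowed too, and equality holds. So $\sum_D(y-t)\leq\sum_D(w-t)$, with equality for superlevel sets. This proves (1) and shows that $\sum_Pw=\sum_Py$.

For (2) we may take $y_*=1$. Let $D=\{w\geq t\}$ and $D'=\{w'\geq t\}$. Then $D\cap D'$ is admissible in $P$, so $\sum_{D\setminus D'}(y-t)\geq0$. Hence $D\cup D'$ is $t$-optimal in the new configuration, and $D\subset D'$. Thus $w'\geq w$, and the identity for the sums gives $\sum_P(w'-w)\leq2$.
\end{proof}

\begin{remark}[Cross-entropy]
Suppose that $f:\R^d\to[0,1]$ minimizes the empirical adversarial cross-entropy. Its worst-case values on the balls $B(x_j,\eps)$ solve the maximum likelihood problem under the constraints above, and so equal $(1+w)/2$ \cite[Chapter 1]{BBBB}. Then $\{f>1/2\}$ minimizes \eqref{eqn:AT}, and both theorems apply to it.
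\end{remark}

From now on $P$ is the sample. Garc\'ia Trillos and Slep\v cev \cite[Theorem 1.1]{GTS} consider a probability density on $\Omega$ that lies between two positive constants. They prove that its $\infty$-transportation distance to the empirical measure of $n$ samples is at most $C\eta_n$ with probability $1-O(n^{-a})$, where $C$ depends only on $a$, $\Omega$ and the two bounds. Apply this to each class, conditionally on the class sizes, and control those sizes by Hoeffding's inequality. With $\eta:=C\eta_n$, we find that with high probability $P$ is \emph{matched}: for all Borel $E$,
\begin{equation}\label{eqn:matched}
\#(P_\pm\cap E)\leq(1+\eta)\,n\rho_\pm(E^\eta),\qquad n\rho_\pm(E)\leq(1+\eta)\,\#(P_\pm\cap E^\eta).
\end{equation}
In particular every point of $\Omega$ is within $2\eta$ of both $P_+$ and $P_-$. In proving Theorem \ref{thm:upper} we may assume that $\eps$ and $\eta/\eps$ are small.

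\section{Deterministic barriers}\label{sec:barrier}

In this section $P$ is matched and $D$ is $t$-optimal, with $|t|\leq\sqrt\eps$. We work near a fixed set $K'\subset\subset\Omega$.

\subsection{Energetic competitor}

As in \cite[Lemma 5.1]{MMS}, we remove a ball and contract towards its center. We leave a little slack in the contraction and convert it into volume.

\begin{lemma}[Growth]\label{lem:growth}
Write $B_r=B(x_*,r)$, $F_r=D_+\cap B_r$ and $v(r)=\rho_+(F_r^\eta)$. Suppose that $r\geq4\eps$, $2\eta\leq b\leq\eps$, $F_r\neq\emptyset$, and $\rho_-\geq(1+\gamma)\rho_+$ in $B_{r+5\eps}\subset\Omega$, where $|\gamma|\leq1/2$. Then $\#(D_\pm\cap B_{r+4b})\geq cn\,v(r)$ and
\begin{equation}\label{eqn:growth}
v(r+4b)\geq\big(1+\gamma-C\eps/r-C|t|\big)_+v(r)+cb\,v(r)^{1-1/d}+cb^d .
\end{equation}
\end{lemma}

\begin{proof}
Take $x_*=0$. Let $\lambda=1-(2\eps-2b)/r\geq1/2$ and $E=(\lambda F_r^\eta)^b$. Then $E^\eta\subset(\lambda F_r)^{2b}\subset F_r^{2\eps}\cap B_{r+4b-2\eps}$, so every negative point in $E^\eta$ belongs to $D$. Removing $F_{r+4b}$ and $D_-\cap B_{r+4b-2\eps}$ from $D$ leaves an admissible set. By \eqref{eqn:matched} and optimality,
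$$\frac{n\rho_-(E)}{1+\eta}\leq\#(D_-\cap B_{r+4b-2\eps})\leq\frac{1-t}{1+t}\,\#F_{r+4b}\leq\frac{1-t}{1+t}(1+\eta)\,n\,v(r+4b).$$
A change of variables and the Lipschitz bound give $\rho_-(\lambda F_r^\eta)\geq\lambda^d(1+\gamma-C\eps)v(r)$. By the Brunn--Minkowski inequality, the rest of $E$ has volume at least $cb\,v(r)^{1-1/d}+cb^d$.
\end{proof}

Suppose that $x_*\in D_+$ and $\rho_-\geq(1-C\sqrt\eps)\rho_+$ in $B_{2\sqrt\eps}$. Then we have the density estimate
\begin{equation}\label{eqn:density}
v(r)\geq cr^d\qquad\text{for }8\eps\leq r\leq\sqrt\eps .
\end{equation}
To see this, take $b=\eps$ and prove $v(r)\geq(c_1r)^d$ for $r=8\eps,12\eps,\dots$ by induction, with $c_1$ small. The last term of \eqref{eqn:growth} starts the induction. If $v(r)\geq(2c_1r)^d$, the next step follows by monotonicity. Otherwise the loss $C\eps v(r)/r$ is at most half of the second term, so $v^{1/d}$ increases by at least $4c_1\eps$.

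\subsection{Low regularity and $\sigma$-regular boundaries}

\begin{proposition}\label{prop:barrier}
\begin{enumerate}
\item At sample points of $K'$ farther than $C\sqrt\eps$ from $\Sigma$, membership in $D$ agrees with membership in $A_0$.
\item Let $t=0$, $r\geq4\eps$ and $B(x_*,r+\delta)\subset\Omega\setminus A_0$. If $D_+$ meets $\overline{B(x_*,r)}$, then $\delta\leq C(\eps/r+\sqrt{\eta\log n})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $x_*\in D_+\setminus A_0$ and $d(x_*,\Sigma)\geq\Lambda\sqrt\eps$ for a large constant $\Lambda$. Apply \eqref{eqn:growth} with $b=\eps$ and $\gamma=c\Lambda\sqrt\eps$, for $r$ from $\sqrt\eps$ to $2\sqrt\eps$. With \eqref{eqn:density} we get $C\eps^{d/2}\geq v(2\sqrt\eps)\geq ce^{c\Lambda}\eps^{d/2}$, a contradiction. The other side is symmetric.

(2) Assume that $\delta\geq C\eps/r$ with $C$ large. Apply \eqref{eqn:growth} with $b=2\eta$ and $\gamma=c\delta$, for radii from $r+\eta$ to $r+\delta/4$. This gives $1\geq c\eta^d(1+c\delta)^{c\delta/\eta}$, so $\delta^2\leq C\eta\log n$.
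\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}\eqref{it:low} and \eqref{it:reg}]
If $x\in A\cap K$, then $D(A)$ contains a negative point within $2\eta$ of $x$, and hence a positive point within $3\eps$. So it suffices to bound how far $D(A)_+$ reaches outside $A_0$, and to argue symmetrically for $A^c$. Part \eqref{it:low} is Proposition \ref{prop:barrier}(1). Part \eqref{it:reg} then follows from Proposition \ref{prop:barrier}(2) and \eqref{eqn:roll}.
\end{proof}

If $\Sigma$ is $C^{1,\beta}$, take $x\in D_+\setminus A_0$, and let $e_d$ be the outer normal at the Euclidean nearest point of $\Sigma$. Apply Proposition \ref{prop:barrier}(2) to a ball of radius $r=\eps^{1/(2+\beta)}$ having $x$ as a lowest point. If $d(x,\Sigma)\geq Cr^{1+\beta}$, we may take $\delta=c\,d(x,\Sigma)$. Therefore
\begin{equation}\label{eqn:manySamples}
\err_K(A)\leq C\big(\eps^{(1+\beta)/(2+\beta)}+\sqrt{\eta\log n}\big).
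\end{equation}
The purpose of Sections \ref{sec:flat} and \ref{sec:curved} is to remove the last term.

\subsection{Regularity below the scale $\sqrt\eps$}

Define the \emph{interface} of $D$ by
$$\bd D:=\{x\in\R^d:B(x,3\eps)\text{ meets both $D$ and }P\setminus D\}.$$
The following are discrete versions of the standard density estimates for perimeter minimizers.

\begin{lemma}\label{lem:reg}
Let $Q$ be a cube within distance $O(\sqrt\eps)$ of $\Sigma$, of side $h\leq\sqrt\eps$, where $h/\eps$ exceeds a large constant. For some constant $\theta>0$:
\begin{enumerate}
\item If $D$ meets $Q$, then $\#(D_\pm\cap3Q)\geq\theta nh^d$.
\item $|(\bd D)^\eps\cap9Q|\leq C\eps h^{d-1}$.
\item If $3Q$ meets both $D$ and $P\setminus D$, then $|\bd D\cap7Q|\geq c\eps h^{d-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) This follows from \eqref{eqn:density} and the counting statement in Lemma \ref{lem:growth}.

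(2) Let $I_+=D_+$, $I_-=P_-\setminus D$ and $I=I_+\cup I_-$. The sets $I_\pm$ are at least $2\eps$ apart. Take a ball $B_r\supset10Q$ with $r=Ch$. Adding $P_+\cap B_r$ and $P_-\cap B_{r+2\eps}$ to $D$ preserves admissibility, so
$$\#(P_+\cap B_r)\leq(1+C\sqrt\eps)\,\#(I\cap B_{r+2\eps}).$$
In $B_{2r}$ both densities equal one constant up to $O(\sqrt\eps)$. Hence \eqref{eqn:matched} gives $|B_{r-\eta}|\leq(1+C\sqrt\eps)|I^\eta\cap B_{r+3\eps}|$, and so $|B_r\setminus I^\eta|\leq C\eps h^{d-1}$.

If $x\in(\bd D)^\eps$, then $B(x,6\eps)$ meets both $I_+$ and $I_-$. It therefore contains a point $z$ with $d(z,I_+)=\eps$, and $B(z,\eps/2)$ avoids $I^\eta$. Thus $|B(x,7\eps)\setminus I^\eta|\geq c\eps^d$, and we conclude by integrating in $x$.

(3) The function $u=(1-d(\cdot,D^{2\eta})/\eps)_+$ satisfies $|\nabla u|\leq C\eps^{-1}\mathbf 1_{\bd D}$ almost everywhere in $7Q$. It equals $1$ on $D^\eta$ and $0$ on $(P\setminus D)^\eta\setminus\bd D$. By (1), its mirror image, (2) and \eqref{eqn:matched}, both sets have volume at least $ch^d$ in $7Q$. Apply the $L^1$ Poincar\'e inequality.
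\end{proof}

\section{The flat problem}\label{sec:flat}

\subsection{Comparing two samples}

The usual comparison principle replaces two minimizers by their union and intersection. We need a version for different samples.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $V$ be open. Suppose that, inside $V^{9\eps}$, the configuration $P'$ is $2\eta$-dense and arises from $P$ by discarding a set $X$ and making the labels of a set $Y\subset P_-\setminus X$ positive. Let $D\subset P$ be $t$-optimal and $D'\subset P'$ be $t'$-optimal. Put
$$G=\{x:P\cap B(x,3\eps)\subset D,\ \ D'\cap B(x,3\eps)=\emptyset\},\qquad F=D\cap(P'\setminus D')^{3\eps}.$$
Then
\begin{equation}\label{eqn:exchange}
\begin{aligned}
2\#(Y\cap G\cap V)\leq{}&\sum_{X\cap G\cap V}y+\#\big(X\cap D\cap(\bd D\cup\bd D')\cap V\big)\\
&+(|t|+|t'|)\,\#(F\cap V)+4\,\#(F\cap V^{2\eps}\setminus V).
\end{aligned}
\end{equation}
\end{lemma}

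\begin{proof}
Call the points of $P\setminus(X\cup Y)$ \emph{common}. Let $S_0$ consist of the common points in $D\setminus D'$ together with $(X\cup Y)\cap G$. Let $S$ consist of $S_0$ and the points of $X\cap D_+$ adjacent in $P$ to $S_0$. Put $S'=S\setminus X\subset P'\setminus D'$. Then $S\subset F$ and $F\setminus G\subset\bd D\cup\bd D'$.

First, if $x\in D_+$ is adjacent in $P$ to $\bar x\in S$, then $x\in S$. For $x\in X$ this holds by definition. Otherwise $x$ is common. It cannot lie in $D'$, because $\bar x$ either lies in $G$ or is a common point outside $D'$.

Second, let $x\in S'$ be positive in $P'$ and adjacent there to $\bar x$. Then $\bar x$ is common. It lies in $D$, because $x$ either lies in $G$ or is a common point of $D$. Hence $\bar x\in D'\cup S'$.

We may therefore remove from $D$ the negative points of $S\cap V$ and the positive points of $S\cap V^{2\eps}$. We may also add to $D'$ the positive points of $S'\cap V$ and the negative points of $S'\cap V^{2\eps}$. With $y'$ the labels in $P'$, optimality gives
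$$\sum_{S\cap V}(y-t)\geq-2\#(F\cap V^{2\eps}\setminus V),\qquad\sum_{S'\cap V}(y'-t')\leq2\#(F\cap V^{2\eps}\setminus V).$$
Subtract. The labels of the common points cancel, and \eqref{eqn:exchange} follows.
\end{proof}

\subsection{Concentration}

The \emph{flat model} $\PP_s$ consists of $n$ independent uniform points in the cylinder $(\R/\ell\mathbb Z)^{d-1}\times(-\ell/2,\ell/2)$, with labels satisfying
$$\E_s[y\mid x]=\kappa(s-x_d).$$
Here $\kappa\ell\leq1/2$ and $|s|\leq\ell/8$. The sample is matched with high probability, by applying \cite{GTS} to the cube. Section \ref{sec:barrier} is local, so it applies as well. All constants are uniform in $s$, in the orientation of the norm, and for $\ell,\kappa$ in compact subsets of $(0,\infty)$.

The next lemma is in the spirit of sprinkling in percolation and of Maurey's property $(\tau)$ \cite{maurey}. Unlike the bounded differences inequality, it involves no factor of $n$.

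\begin{lemma}\label{lem:conc}
Let $Z$ be a measurable function of finite labeled configurations. Suppose that adding a positive point increases $Z$ by an amount in $[0,1]$, and adding a negative point decreases it by an amount in $[0,1]$. Then, for $s$ of either sign and $\lambda=\kappa s/2$,
$$\E_0\,e^{\lambda Z}\leq e^{\lambda\E_sZ}.$$
\end{lemma}

\begin{proof}
Let $Z_j$ be the average of $Z$ when the first $j$ points are fixed and the others are drawn from $\PP_s$. Fix the first $j-1$ points. As a function of the $j$th point $(x,y)$, we have $Z_j={\rm const}+\Delta$, where $\Delta=y\Delta_y(x)$ and $0\leq\Delta_\pm\leq1$. Let $M$ be the mean of $\Delta_++\Delta_-$ over $x$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$,
$$\log\E_0e^{\lambda\Delta}\leq\lambda\E_0\Delta+\lambda^2M=\lambda\E_s\Delta .$$
So $e^{\lambda Z_j}$ is a $\PP_0$-supermartingale, with $Z_0=\E_sZ$ and $Z_n=Z$.
\end{proof}

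\subsection{Localization}

\begin{proposition}\label{prop:flat}
There are constants $C$ and $\Lambda$ such that the following holds whenever $C\eps\leq h\leq\sqrt\eps$ and $nh^{d+2}\geq C\log n$. With high $\PP_s$-probability, within the slab $|x_d-s|<\ell/4$, every $0$-optimal set contains all sample points with $x_d<s-\Lambda h$ and none with $x_d>s+\Lambda h$.
\end{proposition}

\begin{proof}
After decreasing $h$ by a factor of at most two, tile the cylinder by cubes of side $h$, symmetrically under $x\mapsto-x$. The \emph{height} of a cube is that of its center.

\emph{Step 1 (Biasing the labels is a translation).} Translate a sample from $\PP_0$ by $se_d$, wrapping around vertically and redrawing the labels of the wrapped points. The result has law $\PP_s$. Suppose that both samples are matched, and identify them in the slab $|x_d|<\ell/4$ of the first.

For $|t|\leq h$, Proposition \ref{prop:barrier}(1) shows that both sets $\{w\geq t\}$ are full in the lower part of this slab and empty in its upper part. Their portions in the slab can therefore be interchanged. The new sets are admissible and have the same total value, so they are $t$-optimal. By maximality, the two portions coincide. Thus, with high probability, the two functions $w$ agree in the slab after truncation to $[-h,h]$. In particular it suffices to treat $s=0$.

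\emph{Step 2 (Concentration in small cubes).} Let $\phi(w)=\min\{(w+h)_+/h,1\}$ and
$$Z_Q=\sum_{x\in P_+\cap3Q}\phi(w(x)).$$
By Lemma \ref{lem:iso}(2), $hZ_Q/3$ satisfies the hypothesis of Lemma \ref{lem:conc}. By horizontal invariance, $\E_0Z_Q=z(a)$ depends only on the height $a$ of $Q$. For $|a|\leq\ell/16$, Step 1 gives $\E_sZ_Q=z(a-s)+O(1)$. The left side is nondecreasing in $s$, so $z$ is nonincreasing up to an error $O(1)$.

Apply Lemma \ref{lem:conc} with $s=\pm h$, and then Markov's inequality. Outside an event of probability $2\exp(-cnh^{d+2})$,
\begin{equation}\label{eqn:sandwich}
z(a+h)-\tfrac14\theta nh^d\leq Z_Q\leq z(a-h)+\tfrac14\theta nh^d .
\end{equation}
With high probability this holds for all grid cubes with $|a|\leq\ell/16$. We claim that
\begin{equation}\label{eqn:claim}
z(\Lambda h)\leq\tfrac12\theta nh^d\qquad\text{for a large even constant $\Lambda$.}
\end{equation}
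Given the claim, $Z_Q<\theta nh^d$ whenever $(\Lambda+1)h\leq a\leq\ell/16$. By Lemma \ref{lem:reg}(1) and Proposition \ref{prop:barrier}(1), the set $\{w\geq0\}$ then has no point in the slab above $(\Lambda+2)h$. The map $(x,y)\mapsto(-x,-y)$ preserves $\PP_0$ and adjacency, and changes the sign of $w$. It gives the other inclusion.

\emph{Step 3 (Proof of the claim).} Suppose that \eqref{eqn:claim} fails. By \eqref{eqn:sandwich} and the reflection, with high probability every cube $3Q$ with $|a|\leq(\Lambda-1)h$ contains a point with $w>-h$ and a point with $w<h$.

Let $s=\Lambda h/2$. Obtain a sample $P'$ with law $\PP_s$ from $P$ by independently raising the labels on a random set $Y$. Put $D=\{w\geq-h\}$ and $D'=\{w'\geq h\}$. By Step 1, with high probability every $3Q$ with $0\leq a\leq s$ meets both $D$ and $P'\setminus D'$.

Work in $V=\{|x_d|<\ell/8\}$. Call $Q$ \emph{mixed} if $3Q$ meets both $D$ and its complement, or both $D'$ and its complement. Each interface lies in a slab of thickness $C\sqrt\eps$. By Lemma \ref{lem:reg}(2) at the scale $\sqrt\eps$, it has volume at most $C\eps$. By Lemma \ref{lem:reg}(3), there are at most $Ch^{1-d}$ mixed cubes, with $C$ independent of $\Lambda$.

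Let $G$ and $F$ be as in Lemma \ref{lem:exchange}, and let $N$ count the cubes in $V$ that are contained in $G$. An unmixed cube is contained in $G$ if it meets $F$, and also if $0\leq a\leq s$. Hence
$$N\geq(c\Lambda-C)h^{1-d},\qquad\#(F\cap V)\leq Cnh^d(N+h^{1-d}).$$
By Chernoff's bound, with high probability every cube contains at least $c\Lambda nh^{d+1}$ points of $Y$. In \eqref{eqn:exchange} we have $X=\emptyset$, and $F$ stays away from $\partial V$. We obtain $c\Lambda N\leq C(N+h^{1-d})$. For large $\Lambda$ this contradicts the lower bound on $N$.
\end{proof}

\section{Convergence for smooth boundaries}\label{sec:curved}

\begin{proof}[Proof of Theorem \ref{thm:upper}\eqref{it:smooth}]
If $\eta\log n\leq\eps^2$, use \eqref{eqn:manySamples}. Otherwise $\log n\leq C\log(1/\eps)$. Let $a=\alpha+3$ and
$$m=\lceil a\log_2n\rceil,\qquad L=(\eps m)^{\frac1{2+\beta}},\qquad W=C_*\Big(L^{1+\beta}+m\Big(\frac{\log n}n\Big)^{\frac1{d+2}}\Big),\qquad h=\frac Wm,$$
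where the large constant $C_*$ is chosen last. We prove that the error is at most $CW$. By part \eqref{it:low} we may assume that $W\leq\sqrt\eps$. Then $\sqrt\eps\ll L\ll1$, $C_*\eps\leq h\leq\sqrt\eps$ and $nh^{d+2}\geq C_*\log n$.

Let $D=\{w\geq0\}$ be the largest $0$-optimal set. Fix a point of $\Sigma$ near $K$. Use orthonormal coordinates centered there, with outer normal $e_d$, and let $U=(-L,L)^d$. Write $\rho=\rho_++\rho_-$ and $\bar y=(\rho_+-\rho_-)/\rho$. Since $\Sigma\cap2U\subset\{|x_d|\leq CL^{1+\beta}\}$, there is a small constant $\kappa$ such that
\begin{equation}\label{eqn:signal}
\bar y(x)\leq-\kappa x_d\qquad\text{in }U\cap\{x_d\geq W/2\}.
\end{equation}
Tile space by cubes of side $h$. For $s,r\in h\mathbb Z$, let $N(s,r)$ count the cubes that meet $D$ and lie in
$$V(s,r)=\{|x'|_\infty<r,\ s<x_d<L/2\}.$$
Fix $\Delta\in h\mathbb Z$ between $L/(40m)$ and $L/(20m)$, and take $\Lambda$ in Proposition \ref{prop:flat} to be an integer. For $W\leq s\leq CW$ and $r\leq L/2$, put
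$$N^-=N(s+(\Lambda+2)h,\,r-h),\qquad N^+=N(s-(\Lambda+2)h,\,r+2\Delta).$$
We show that
\begin{equation}\label{eqn:recursion}
\E N^-\leq\tfrac12\,\E N^++Cn^{1-a}.
\end{equation}

\emph{Step 1 (Coupling with the flat model).} Let $\rho_*=\inf_U\rho$ and $\ell=\rho_*^{-1/d}$. Regard $U$ as a subset of the cylinder of Section \ref{sec:flat}. Build $P'$ from $P$ by treating each index $j$ independently.
\begin{itemize}
\item If $x_j\in U$, discard it with probability $1-\rho_*/\rho(x_j)\leq CL$, regardless of its label. Let $X$ be the set of discarded points.
\item Keep the other points of $U$. If $x_d\geq W/2$, raise a negative label with probability $(\kappa(s-x_d)-\bar y)/(1-\bar y)$, which is at least $\kappa s/2$ by \eqref{eqn:signal}. Let $Y$ be the set of raised points. If $x_d<W/2$, redraw the label according to $\PP_s$.
\item Replace each point not kept by a fresh point from $\PP_s$, conditioned to lie outside $U$.
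\end{itemize}
Then $P'$ has law $\PP_s$. Let $D'$ be its largest $0$-optimal set.

With high probability both samples are matched and the conclusion of Proposition \ref{prop:flat} holds for $D'$. Every quantity below is $O(n)$, so the exceptional events change expectations by $O(n^{1-a})$. We omit such terms.

Apply Lemma \ref{lem:exchange} with $t=t'=0$ and $V=V(s-(\Lambda+2)h,r')$, where $r'$ is independent and uniform in $[r,r+\Delta]$. By Proposition \ref{prop:barrier}(1), the cubes that meet $D$ in this region lie within $C\sqrt\eps$ of $\Sigma$, so Lemma \ref{lem:reg} applies to them. We now take the expectation of each term in \eqref{eqn:exchange}.

\emph{Step 2 (The gain).} Let $G_0=\{x:P\cap B(x,3\eps)\subset D\}$, which depends only on $P$. If $Q$ is counted by $N^-$, then $3Q$ lies in $V$ and at least $h$ above $D'\cap U$. So $G=G_0$ in $3Q$. By Lemma \ref{lem:reg}(1) and (2), $3Q$ contains at least $\theta nh^d/2$ points of $D_-\setminus\bd D\subset G_0$. Given $P$, each of them belongs to $Y$ with probability at least $cW$. Hence
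$$\E\,\#(Y\cap G\cap V)\geq cWnh^d\,\E N^- .$$

\emph{Step 3 (The boundary and the interfaces).} The set $F$ avoids the top of $V$ by Proposition \ref{prop:barrier}(1), and the bottom by Proposition \ref{prop:flat}. A given point lies in the lateral part of $V^{2\eps}\setminus V$ with probability at most $C\eps/\Delta$. So
$$\E\,\#(F\cap V^{2\eps}\setminus V)\leq C(\eps/\Delta)\,nh^d\,\E N^+.$$

Conditioning on $P$ and using Lemma \ref{lem:reg}(2) gives $\E\,\#(X\cap D\cap\bd D\cap V)\leq CL\eps nh^{d-1}\E N^+$. For the other interface, condition on the indexed sample $P'$. The original points remain independent, and each one is a discarded point of a set $E\subset U$ with probability at most $CL|E|$. Also $|\bd D'\cap Q|\leq C\eps h^{d-1}$ and $L\eps nh^{d-1}\geq nh^{d+2}$. By Chernoff's bound, with high probability $\#(X\cap\bd D'\cap Q)\leq CL\eps nh^{d-1}$ for all cubes $Q\subset U$. Summing over the cubes that meet $D$, we get
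$$\E\,\#\big(X\cap D\cap(\bd D\cup\bd D')\cap V\big)\leq CL\eps nh^{d-1}\,\E N^+ .$$

\emph{Step 4 (The labels of the discarded points).} The set $G$ depends on these labels, so their sum is biased. Let $f_j$ indicate that all sample points in $B(x_j,3\eps)$ other than $x_j$ belong to $D$. For a matched sample, $f_j=1$ forces $x_j\in D$: by admissibility if $y_j=-1$, and by optimality if $y_j=1$. So $f_j=\mathbf 1_{G_0}(x_j)$. By Lemma \ref{lem:iso}(2), $f_j$ is nondecreasing in $y_j$. Therefore
$$c_j:=\E\big[(y_j-\bar y(x_j))f_j\ \big|\ \text{all positions and all other labels}\big]\geq0 .$$

Let $g_j$ indicate that $D'\cap B(x_j,3\eps)=\emptyset$, and let $V^+$ be the region defining $N^+$. When $x_j$ is discarded, $P'$ does not depend on $y_j$. Using first $\bar y\leq0$ in $V$, and then $c_j\geq0$,
\begin{align*}
\E\sum_{X\cap G\cap V}y&\leq\sum_j\E\big[\mathbf 1_{X\cap V}(x_j)\,g_j\,(y_j-\bar y(x_j))f_j\big]=\sum_j\E\big[\mathbf 1_{X\cap V}(x_j)\,g_j\,c_j\big]\\
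&\leq CL\sum_j\E\big[\mathbf 1_{V^+}(x_j)\,c_j\big]=CL\,\E\sum_{P\cap G_0\cap V^+}(y-\bar y).
\end{align*}
The last sum runs over the full sample, so \eqref{eqn:matched} controls it. Only cubes $Q$ counted by $N^+$ contribute. Near such a cube $|\bar y|\leq C\sqrt\eps$, and $\rho_\pm$ equal one constant up to $O(\sqrt\eps)$. Also $\partial G_0\subset\overline{\bd D}$, so by Lemma \ref{lem:reg}(2) the $\eta$-neighborhood of $\partial(Q\cap G_0)$ has volume at most $C\eps h^{d-1}$. Thus $Q$ contributes at most $Cn(\eps h^{d-1}+\sqrt\eps h^d)\leq Cn\eps h^{d-1}$, and
$$\E\sum_{X\cap G\cap V}y\leq CL\eps nh^{d-1}\,\E N^+ .$$

\emph{Step 5 (Iteration).} Combining Steps 2--4 and using $Wnh^d\geq1$,
$$\E N^-\leq\frac CW\Big(\frac{L\eps}h+\frac\eps\Delta\Big)\E N^++Cn^{1-a}.$$
Since $\eps m=L^{2+\beta}$, the coefficient is at most $C(L^{3+\beta}/W^2+L^{1+\beta}/W)\leq C/C_*$. This proves \eqref{eqn:recursion}.

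Apply \eqref{eqn:recursion} $m$ times, starting from $N\leq n$ at height $W$ and radius about $L/2$. Each step raises the height by $2(\Lambda+2)h$ and lowers the radius by at most $3\Delta$. By Markov's inequality, $D$ meets $V(CW,L/4)$ with probability at most $2^{-m}n+Cn^{1-a}\leq Cn^{1-a}$.

At most $Cn$ boxes $U/4$ cover the part of $\Sigma^{C\sqrt\eps}$ near $K$. So, with probability at least $1-Cn^{-\alpha}$, no point of $D\setminus A_0$ near $K$ is farther than $CW$ from $\Sigma$. Exchange the labels and pass from $D(A)$ to $A$ as in the proof of part \eqref{it:low}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Isolated points and facets}

\begin{proof}[Proof of Theorem \ref{thm:lower}\eqref{it:few}]
Let $r=(c\log n/n)^{1/d}\geq\eps$. Choose of the order of $n/\log n$ disjoint balls $B(z,3r)$ in a part of $K$ at fixed distance from $\Sigma$. Consider a Poisson sample of mean size $n$. For small $c$, each ball independently has probability at least $n^{-1/2}$ of containing exactly one point, which lies in $B(z,r)$ and carries the minority label. The chance that no ball does so is at most $\exp(-n^{1/3})$. Conditioning on the sample size costs a factor $C\sqrt n$. Such a point is adjacent to no other, so every minimizer gives it its own label.
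\end{proof}

In the remaining proofs we suppose, for a contradiction, that $\err_K(A)\leq ch$ for a scale $h\geq\eps/c$. Let $D=D(A)$. Then in a fixed neighborhood of the origin,
\begin{equation}\label{eqn:close}
\text{$D$ agrees with $A_0$ at all sample points whose Euclidean distance to $\Sigma$ is at least $h$.}
\end{equation}
Each competitor below changes $D$ only in this neighborhood. By \eqref{eqn:close}, the changed points are in fact within $o(1)$ of the origin, so nothing outside the neighborhood matters. For part \eqref{it:facet}, the origin is a point of $\Sigma$ whose outer normal $e_d$ is normal to a facet of the unit ball; every Euclidean ball has such points.

\begin{proof}[Proof of Theorem \ref{thm:lower}\eqref{it:facet}]
Let $[p,p']$ be a nontrivial segment in that facet, let $P$ be matched, and let $h=c_1\eps^{2/3}$. Near the origin, put $F=D_+\cap\{x_d>-3h\}$ and $F'=D_-\cap\{x_d>-3h+2\eps p_d\}$. Removing both sets preserves admissibility, so $\#F'\leq\#F$.

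By \eqref{eqn:close}, $F^{2\eta}$ lies in a box of width $C\sqrt h$ and height $Ch$, and contains a box of width $c\sqrt h$ and height $h$. Let $E=F^{2\eta}+(2\eps-3\eta)[p,p']$. Measuring along lines parallel to the segment, $E$ exceeds a translate of $F^{2\eta}$ by a volume of at least $c\eps h^{d/2}$. Also $E^\eta\subset F^{2\eps}$. After a bottom layer of thickness $C\eta$ is deleted from $E$, all negative points of $E^\eta$ belong to $F'$. Since $|\rho_+-\rho_-|\leq Ch$ here, \eqref{eqn:matched} gives
$$c\eps h^{d/2}\leq C(h^2+\eta)h^{(d-1)/2}.$$
This is false if $c_1$ is small and $\eta/\eps^{4/3}$ is small in terms of $c_1$.
\end{proof}

\subsection{The order induced by a vertex}

Let $p$ be a vertex of the unit ball. Its tangent cone is $\CC=\{x:\nu_k\cdot x\leq0\text{ for all }k\}$, where $\nu_k$ are the unit normals of the facets through $p$. Translate all negative points by $-2\eps p$, keeping the adjacency relation; \eqref{eqn:close} still holds. Now a positive point $x$ is adjacent to a negative point $\bar x$ only if $\bar x-x\in\CC$. They are certainly adjacent if $\bar x-x\in\operatorname{int}\CC$ and $|\bar x-x|\leq c\eps$. In particular, $P\cap E$ is admissible for every \emph{lower set} $E$, that is, whenever $E+\CC\subset E$.

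For a region $S$, let $\Phi(S)$ be the largest label sum of a set that is admissible in $P\cap S$. Put $\Phi^*(S)=\Phi(S)-\sum_{P\cap S}y$. Then
$$\sum_{D\cap S}y\leq\Phi(S),\qquad\sum_{(P\setminus D)\cap S}y\geq-\Phi^*(S).$$
Adding one point changes each of $\Phi(S)$ and $\Phi^*(S)$ by at most one.

Call a uniform sample with fair labels \emph{pure noise}. Couple the translated sample maximally with pure noise. If $S$ is near $0$ and within $Ch$ of $\Sigma$, the expected number of discrepancies in $S$ is at most $Cnh|S|$.

\begin{lemma}\label{lem:match}
Let $R$ be a box with $M:=n|R|\geq n^{1/3}$. Put $T=R-R$ and $\tau=CM^{-1/d}(\log n)^{3/4}$. Suppose that $\tau\operatorname{diam}R=o(\eps)$ and that $\xi+2T\subset\operatorname{int}\CC$ for some $\xi\in CT$. Then, for pure noise and any fixed convex $S\subset R$, with high probability
$$\Phi(S)+\Phi^*(S)\leq CM^{1-1/d}(\log n)^{3/4}.$$
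\end{lemma}

\begin{proof}
Map $R$ affinely to a cube and apply \cite{GTS} there. This gives \eqref{eqn:matched} inside $R$, with the factor $1+\tau$, and with $E+\tau T$ in place of $E^\eta$. Let $D$ be admissible in $P\cap S$, and let $E=D_++\tau T$ and $n'=n/(2|\Omega|)$. Then $\#D_+\leq n'|E|+C\tau M$.

By convexity, all points $x\in E+2\tau\xi$ outside a set of volume $C\tau|R|$ satisfy $x+\tau T\subset S$. For these $x$, every negative point of $x+\tau T$ lies in $D_++2\tau(\xi+T)$, and so belongs to $D$. Thus $\#D_-\geq n'|E|-C\tau M$, which bounds $\Phi(S)$. Finally, $|\sum_{P\cap S}y|\leq C\tau M$ with high probability.
\end{proof}

From now on $h=h_n$ and $H=h(\log n)^2$. We write $o_{\PP}$ for smallness in probability.

\begin{proof}[Proof of Theorem \ref{thm:lower}\eqref{it:corner}]
Choose $p$ so that $A_0=\operatorname{int}\CC$ near the origin. Choose a unit vector $e$ with $e\cdot x\leq-c|x|$ on $\CC$, and put
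$$E_0=\{e\cdot x\leq-H\},\qquad S_0=\{\max_k\nu_k\cdot x<-h\}\setminus E_0,\qquad N=n^{1-1/d}H^{d-1}.$$
By \eqref{eqn:close}, $D\setminus E_0$ consists locally of $P\cap S_0$ and of some points in the convex sets
$$S_k=\{x\notin E_0:\ \nu_k\cdot x=\max_l\nu_l\cdot x\in[-h,h]\}.$$

\emph{Step 1 (The corner gains little).} The label sum over $S_0$ has mean $O(nH^{d+1})$ and standard deviation $O(\sqrt{nH^d})$. Both are $o(N)$, since $H^2=o(n^{-1/d})$ and $d\geq3$.

Each $S_k$ lies in a box of thickness $2h$ whose other sides are $CH$. Lemma \ref{lem:match} applies with $\xi=C(Hu_k-h\nu_k)$, where $u_k$ lies in the relative interior of the $k$th facet of $\CC$. Indeed, $\tau\operatorname{diam}R\leq Cn^{-1/d}(\log n)^{7/4}=o(\eps)$. The resulting bound is $CN(h/H)^{1-1/d}(\log n)^{3/4}=o(N)$. The expected coupling error is $Cnh^2H^{d-1}=o(N)$. So the label sum of $D\setminus E_0$ is at most $o_{\PP}(N)$.

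\emph{Step 2 (An oblique staircase gains more).} If $e\cdot z=-H+n^{-1/d}$, the cap $(z+\CC)\setminus E_0$ has volume $c/n$ and diameter $Cn^{-1/d}$. Place $cN$ disjoint caps in $S_0$. Let $E$ be the union of $E_0$ with those caps whose label sum is positive. It is a lower set. The total label sum of these caps has mean at least $cN$, and variance at most $CN$ by the Efron--Stein inequality. Hence, with probability tending to one, the label sum of $D\setminus E$ is at most $-cN$. Removing these points improves $D$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}\eqref{it:plane}]
Let $p$ be the vertex that is extreme in the direction of the outer normal of $A_0$. Choose linear coordinates in which $\CC=(-\infty,0]^2$ and the signed Euclidean distance to $\Sigma$ is $u=x_1+x_2$. Inside the square $Q=(h,h)+[-H,H]^2$, consider the strips
$$S=\{-h<u<h\},\qquad S_0=\{h\leq u\leq3h\},\qquad S'=\{3h<u<5h\}.$$
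Add to $D$ all points of the lower set $(Q+\CC)\cap\{u\leq3h\}$, together with a set attaining $\Phi(S')$. The result is admissible, because $u\leq2h$ on $(Q+\CC)\setminus Q$. The points added outside $Q$ lie in two triangles $T_1,T_2$ of diameter $Ch$. The label sum therefore increases by at least
\begin{equation}\label{eqn:gain}
\sum_{P\cap S_0}y+\big(\Phi(S')-\Phi^*(S)\big)-\Phi^*(T_1)-\Phi^*(T_2).
\end{equation}

Put $N=\sqrt{nhH}=\sqrt n\,h\log n$. Passing to pure noise changes \eqref{eqn:gain} by $o_{\PP}(N)$, since $nh^2H=o(N)$. By Lemma \ref{lem:match}, the triangles also contribute $o_{\PP}(N)$. Reflection in the center of $Q$, combined with reversal of all labels, preserves the law of pure noise and interchanges $\Phi(S')$ with $\Phi^*(S)$. Given the numbers of points in $S_0$ and in $S\cup S'$, the bracket is thus nonnegative with probability at least $1/2$. Independently, the first sum exceeds $cN$ with probability at least $c$, provided that $S_0$ contains its typical number of points.

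Repeat this in $J$ disjoint translates of $Q$ along $\Sigma$. Given the numbers of points, the trials are independent. So one of them improves $D$ with probability at least $1-(1-c)^J-o(1)$, and $J$ is arbitrary.
\end{proof}

\begin{remark}[Attacks restricted to the sample]
The empirical problem in \cite{MMS} differs slightly from \eqref{eqn:AT}: both the classifier and the attacks are restricted to the sample. Two points of opposite labels are then adjacent when some sample point is within $\eps$ of both. Theorem \ref{thm:upper}\eqref{it:low} and \eqref{it:reg} hold for this variant, by taking $b\geq6\eta$ in Lemma \ref{lem:growth}.

So does Theorem \ref{thm:lower}\eqref{it:corner}. Lower sets remain admissible, and we may define $\Phi$ using only the pairs with $\bar x-x\in2\tau(\xi+T)$, which are all that Lemma \ref{lem:match} needs. For such a pair, the two attack balls share a translate of $\tau T$. Its volume is at least $(\log n)^2/n$, so with high probability every such translate contains a sample point. The exponent $2d$ is therefore sharp in the setting of \cite{MMS} as well. We have proved Theorem \ref{thm:upper}\eqref{it:smooth} only for \eqref{eqn:AT}, since the proof uses Lemma \ref{lem:iso}(2).
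\end{remark}

\end{document}
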